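# Distribution-Free Multicast Topology Inference and the Percolation of Idle Links

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many probes are needed to infer a multicast tree from end-to-end loss and delay when the queueing delay of a busy link has an arbitrary unknown distribution. Links and probes are independent, and delays are measured exactly, up to an unknown constant at each receiver. We give a polynomial-time algorithm that recovers a logical tree of any shape with $N$ receivers, together with all these constants, from $\rho^{-1}\varepsilon^{-2}\eta^{-O(1)}\log^2N$ probes. Here $\rho$ is a lower bound on the reception probabilities, $\varepsilon$ on the utilization of interior links, and $\eta$ on the probability that a link begins a path of idle links ending at a receiver. For lossless networks with utilizations bounded away from zero, this yields a sharp threshold. Polylogarithmically many probes suffice if no utilization exceeds one half, whereas above one half some networks require polynomially many. Methods that use only loss and utilization indicators can require exponentially many probes even below the threshold.

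**Keywords.** End-to-end measurements, Topology Discovery, Sample Complexity, Percolation, Multicast Tree.

## I. INTRODUCTION

*Background and Motivation.* Receivers of a multicast probe share its fate on the links common to their paths. The resulting correlations reveal link loss rates [3], link delay distributions [10], and the tree itself [15], [6].

Duffield, Horowitz and Lo Presti [5] asked how loss and delay should be combined when conditions vary widely across a large network. Their algorithm reduces each measurement to two indicators: whether the probe arrived, and whether it arrived without queueing. It then chooses between the two at each grouping step. It is consistent and needs no model for the delay of a busy link. However, the second indicator is informative only about probes that have avoided queueing all the way from the source, and these become exponentially rare with depth. The same probes are needed to calibrate the propagation delays.

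Later work makes further assumptions in order to use more of the data. Bhamidi, Rajagopal and Roch [1] recover a lossless tree from $O(\log^5N)$ probes, provided that link delays are uniformly bounded and their variances are bounded below. This places all links on a common time scale. Ni and Tatikonda [14] fuse measurements through linear combinations of additive metrics, whose end-to-end values must be estimated accurately.

The closest threshold result comes from phylogenetics. In the random cluster model of Mossel and Steel [13], $O(\log N)$ samples determine a binary tree when the edge change probabilities lie in a compact subinterval of $(0,1/2)$. Polynomially many can be needed above $1/2$. That model describes the ties among receiver delays in the special case where there is no loss, propagation delays are known, and positive delays have continuous laws. A tie then certifies an idle path. In general it does not: delays may coincide by accident, and unknown propagation delays conceal which differences should count as ties.

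This leaves open a question at the heart of [5]. If only loss rates and utilizations are constrained, how many probes are needed by a method that uses the measurements in full?

*Contribution.* We answer this question, up to polynomial equivalence in the sense described below, in the independent-link model of [5].

- Theorem 1 gives the algorithm and bound stated in the abstract. It allows arbitrary degrees and packet loss. It assumes no moments, smoothness or common scale for the delays. The depth of the tree enters only through $\rho$ and $\eta$. The constants at the receivers are found exactly, even for receivers that never see an undelayed probe.
- Theorem 2 gives lower bounds on each tree separately. For lossless networks and worst-case delay laws, the reciprocal of the idle-path probability of any link is necessary, with the possible exception of links incident to the first branch point. So is the reciprocal of any interior utilization.
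- Theorem 3 locates the transition from polylogarithmic to polynomial cost at utilization $1-1/d$. It applies to lossless networks with at least $d$ children per branch point and utilizations bounded away from zero. The critical value lies on the polylogarithmic side.
- Theorem 4 shows that every method based on the two indicators of [5] can be exponentially worse.

The algorithm represents a group of receivers by the least of their delays, a statistic used for known trees in [10]. Three problems must be solved to make this work. We compare groups through an order statistic, which positive association controls for every delay law. We align the unknown constants by a convex program that exploits the nonnegativity of queueing delay. Finally, wrong groupings cannot always be recognized when they are made, so we keep a polynomial-size pool in which they do no harm.

The strategy of estimating internal states in order to reach deeper into a tree is due to Mossel [12]. It was extended to general binary trees in [4], [11].

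*Implementation Requirement.* Clocks must run at a common rate, but their offsets are arbitrary. Delays may be real-valued or lie on a grid, but they must be reported exactly. We do not treat measurement noise or dependence between links.

*Structure of the Paper.* Section II sets out the model. Section III develops the tests, and Section IV builds the algorithm from them. Section V contains the lower bounds and the threshold, and Section VI concludes. The proof of Theorem 1 is completed in the Appendix.

## II. MODEL & INFERENCE

*Tree Model.* The logical tree $\mathcal T$ is rooted at the source $0$, which has a single child $1$. Its leaves form the receiver set $R$, with $|R|=N\ge2$. Every other node is a *branch point* and has at least two children. We write $f(k)$ for the parent of $k$ and call $(f(k),k)$ link $k$. A link is *interior* if both its ends are branch points. We write $j\preceq k$ if $j$ equals or descends from $k$, and $R(k)$ for the receivers $r\preceq k$. The sets $R(k)$ determine the topology.

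*Delay and Loss Model.* A probe meets a queueing delay $Z_k\in[0,\infty]$ on link $k$, where $\infty$ means loss. The $Z_k$ are independent, and successive probes are independent and identically distributed. Put

$$Y_k=\sum_{j\succeq k}Z_j,\qquad \alpha_l(k)=P[Z_k<\infty],\qquad \alpha_u(k)=P[Z_k=0],$$

with $Z_0=0$. Let $A_l(k)=P[Y_k<\infty]$ and $A_u(k)=P[Y_k=0]$. Following [5], we call $1-\alpha_u(k)$ the *utilization* of link $k$. It counts both lost and delayed probes.

Receiver $r$ reports $Y_r+c_r$. The unknown real constant $c_r$ comprises propagation delay and clock offset.

*Idle Paths.* Link $k$ is *idle* for a probe if $Z_k=0$. Let $\beta(k)$ be the probability that some path of idle links leads from $f(k)$ through $k$ to a receiver. For $0<\eta\le1/2$ and $0<\varepsilon,\rho\le1$, let $\mathcal N(\eta,\varepsilon,\rho)$ be the class of networks in which

- $\beta(k)\ge\eta$ for every link $k$;
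- $1-\alpha_u(k)\ge\varepsilon$ for every interior link $k$;
- $A_l(r)\ge\rho$ for every receiver $r$.

These conditions involve only the tree, $\alpha_l$ and $\alpha_u$. They imply $\alpha_u(k)\ge\eta$. We assume them everywhere except in Section V, where hypotheses are stated separately.

*Candidates.* It is convenient to treat the source as an extra receiver $*$. This is a second child of the root, with $Z_*=c_*=0$. Every node except the root then has a sibling.

A *candidate* $a$ is a binary grouping of a set $S(a)$ of receivers, with a real translation attached to each receiver. Its size is $|a|=|S(a)|$. For each probe it has a *minimum* $M_a$ and a *reading* $W_a$, defined recursively:

- A single receiver $r$ is a candidate, with $M_r=W_r=Y_r+c_r$.
- The *translate* $a+t$ is obtained by adding $t$ to all reports in $a$.
- If $a,b$ have disjoint receiver sets not containing $*$, their *join* $a\vee b$ has receiver set $S(a)\cup S(b)$, with
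$$M_{a\vee b}=\min(M_a,M_b),\qquad W_{a\vee b}=M_b .$$

We call $a,b$ the *parts* of the join. The *subcandidates* of a candidate are itself, its parts, their parts, and so on. Words such as "disjoint" and "contains" refer to receiver sets. All tests will use readings. The algorithm always makes $b$ the smaller part of a stored join, which will keep the tested groups independent of the probes used to test them.

A *bundle* with *base* $v$ is the union of the sets $R(k)$ over some, but not all, children $k$ of $v$. The base is the lowest node whose receiver set strictly contains the bundle. In particular, $R(k)$ is a bundle with base $f(k)$.

The correct candidates will be called *faithful*. A translated singleton $r+t$ is faithful, with *offset* $c_r+t$. A join is faithful if its parts are faithful and have the same base and the same offset; it inherits that offset. By induction, a faithful candidate $a$ with offset $e_a$ has a bundle as its receiver set, and $M_a=e_a+\min_{r\in S(a)}Y_r$.

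*Lemma 1:* If $a$ is faithful with base $v$, then

$$W_a=Y_v+e_a+U_a,\qquad U_a\in[0,\infty],\qquad P[U_a=0]\ge\eta^2. \tag{1}$$

Here $U_a$ depends only on the links in those branches of $v$ that make up $S(a)$.

*Proof.* The minimum $M_a$ has this form, with $\eta$ in place of $\eta^2$, because $\beta(k)\ge\eta$ for each constituent branch $k$. This settles the case of a singleton. Otherwise $W_a=M_b$ for a faithful part $b$, whose base is either $v$ or a child of $v$. In the latter case there is one more link, which is idle with probability at least $\eta$. ■

## III. LOSS, DELAY AND OFFSET TESTS

*The Statistics.* We test a proposed join of $a$ and $b$ against other candidates $x,y$, called *witnesses*. Let $P_a$ denote probability conditional on $W_a<\infty$. Let $D_{ax}$ be the law of $W_a-W_x$ under $P_a$, restricted to finite values. Define the events

$$H=\{W_x<\infty\},\qquad E_\sigma=\{W_a-W_b\le\sigma\},\qquad F_{\sigma'}=H\cap\{W_x-W_y\le\sigma'\}.$$

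For a finite signed measure $\mu$ on $\mathbb R$, put $\|\mu\|=(\sum_z\mu\{z\}^2)^{1/2}$. Let $\mathcal M$ be the set of subprobability measures on $[0,\infty)$ with mass at least $\eta^2$ at $0$. The four statistics are

$$
\begin{aligned}
\tau(a,b)&=D_{ab}\{0\},\\
\lambda(a,b;x)&=\big|P_a[H]-P_b[H]\big|,\\
\Delta(a,b;x,y)&=\sup_{\sigma,\sigma'\in\mathbb R}\big|P_a[H]\,P_a[E_\sigma\cap F_{\sigma'}]-P_a[E_\sigma\cap H]\,P_a[F_{\sigma'}]\big|,\\
\Lambda(a,b;x)&=\inf_{g,g'\in\mathcal M}\|D_{ax}*g-D_{bx}*g'\|.
\end{aligned}
$$

The first counts ties. The second is a form of the shared-loss comparison of [15], [6]. The third is an independence statistic of the type studied in [2]. The fourth resembles the cross-relation method of blind channel identification [16].

Suppose $a$ is faithful with base $v$, and $x$ is disjoint from $a$. Let $\mu_a\in\mathcal M$ be the law of $U_a$ given $U_a<\infty$. Let $G_{vx}$ be the law of $Y_v-W_x$ given $Y_v<\infty$, restricted to finite values. Since $U_a$ is independent of $(Y_v,W_x)$,

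$$D_{ax}=\delta_{e_a}*\mu_a*G_{vx}, \tag{2}$$

where $\delta_z$ is the unit mass at $z$.

*Lemma 2:* Let $a\vee b$ be faithful, and let $x,y$ be any candidates disjoint from it. Then $\tau\ge\eta^4$ and $\lambda=\Delta=\Lambda=0$.

*Proof.* Let $v$ be the common base. The variables $U_a$, $U_b$ and $(Y_v,W_x,W_y)$ are independent. They remain so under $P_a$, since $\{W_a<\infty\}=\{U_a<\infty\}\cap\{Y_v<\infty\}$. The triple has the same law under $P_a$ as under $P_b$, so $\lambda=0$. Under $P_a$ we have $W_a-W_b=U_a-U_b$, which gives $\Delta=0$ and $\tau\ge\eta^4$. Taking $g=\mu_b$ and $g'=\mu_a$ in (2) gives $\Lambda=0$. ■

*Detection of a Wrong Offset.* The most frequent value of $W_a-W_b$ need not be $e_a-e_b$. The statistic $\Lambda$ identifies the right value nonetheless.

*Lemma 3:* Let $a,b,x$ be pairwise disjoint and faithful. Suppose $a,b$ have base $v\ne0$, and $x$ has base $v$ or $f(v)$. If $e_a\ne e_b$, then $\Lambda(a,b;x)\ge\eta^7$.

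*Proof.* Write $\check\nu$ for the reflection of a measure $\nu$. We have $\|\mu\|^2=(\mu*\check\mu)\{0\}$, and therefore

$$\|\mu*\check\nu\|=\|\mu*\nu\|. \tag{3}$$

Let $\nu$ be the law of $U_x$, restricted to finite values. Let $\omega=\delta_0$ if $x$ has base $v$; otherwise let $\omega$ be the law of $Z_v$ given $Z_v<\infty$. Then $G_{vx}=\delta_{-e_x}*\omega*\check\nu$. By symmetry assume $e_a<e_b$. By (2), (3) and translation invariance,

$$\|D_{ax}*g-D_{bx}*g'\|=\big\|\omega*\nu*(\mu_a*g-\delta_{e_b-e_a}*\mu_b*g')\big\|.$$

Every measure on the right is supported on $[0,\infty)$, and the subtracted term has no mass at $0$. The atom at $0$ is thus $\omega\{0\}\,\nu\{0\}\,\mu_a\{0\}\,g\{0\}\ge\eta^7$. ■

*Detection of an Intervening Link.* A candidate $b$ is *near* $v$ if it is disjoint from $R(v)$ and $G_{vb}$ has an atom of mass at least $\eta^4/2$. Translating $b$ does not affect nearness. For $b$ disjoint from $R(v)$, either of the following conditions suffices.

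**(N1)** Some faithful $a$ with base $v$ has $\tau(a,b)\ge\eta^4/2$. Indeed, by (2), no atom of $D_{ab}$ exceeds the largest atom of $G_{vb}$.

**(N2)** The candidate $b$ is faithful and its base is within two links of $v$. Indeed, given $Y_v<\infty$, with probability at least $\eta^4$ those links are idle and $U_b=0$.

In the next lemma $b$ and $y$ need not be faithful, and their readings may be dependent. This is what will allow wrong candidates to remain in the pool.

*Lemma 4:* Let link $v$ be interior. Let $a,x$ be disjoint and faithful with base $v$, and let $b,y$ be near $v$. Then

$$\max\{\lambda(a,b;x),\ \Delta(a,b;x,y)\}\ge\varepsilon\eta^{17}/8.$$

*Proof.* Put $\pi=P[U_x<\infty]\ge\eta^2$, so that $P_a[H]=\pi$. Since $W_b$ is independent of $(Z_v,U_x)$, we have $P_b[H]\le\alpha_l(v)\pi$. If $1-\alpha_l(v)\ge\varepsilon/2$, then $\lambda\ge\varepsilon\eta^2/2$ and we are done. So assume $P[0<Z_v<\infty]\ge\varepsilon/2$.

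Let $Q=P_a[\,\cdot\mid H]$. This conditions $U_a$, $U_x$ and each $Z_j$ with $j\succeq v$ to be finite. Hence $U_a$, $U_x$ and the $Z_j$ with $j\not\prec v$ are independent under $Q$. Put $B=W_b-Y_{f(v)}$ and $B'=W_y-Y_{f(v)}$. Under $Q$,

$$E_\sigma=\{Z_v+U_a+e_a-\sigma\le B\},\qquad F_{\sigma'}=\{Z_v+U_x+e_x-\sigma'\le B'\}.$$

Each of $B,B'$ is a minimum of terms $Y_r-Y_{f(v)}+\text{const}$ with $r\notin R(v)$. Neither involves a link $j\preceq v$. Both are nonincreasing in $Z_j$ for $j\succeq f(v)$, and nondecreasing in every other $Z_j$.

Harris's inequality states that nondecreasing bounded functions of independent variables have nonnegative covariance; see [7]. Reverse the signs of the $Z_j$ with $j\succeq f(v)$, and apply the inequality with $Z_v,U_a,U_x$ fixed. Averaging over the independent variables $U_a,U_x$ then gives

$$Q[E_\sigma\cap F_{\sigma'}\mid Z_v]\ge\phi(Z_v)\psi(Z_v),$$

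where $\phi(z)=Q[z+U_a+e_a-\sigma\le B]$ and $\psi(z)=Q[z+U_x+e_x-\sigma'\le B']$. Both functions are nonincreasing.

By nearness, $Z_v-B$ has a finite atom of $Q$-mass at least $\eta^4/2$. As $Z_v$ and $B$ are independent, so does $B$. Choose $\sigma$ so that this atom lies at $e_a-\sigma$. For every $z>0$,

$$\phi(0)-\phi(z)\ge Q[U_a=0,\ B=e_a-\sigma]\ge\eta^6/2.$$

Choose $\sigma'$ in the same way for $\psi$. With $Z_v'$ an independent copy of $Z_v$,

$$
\begin{aligned}
Q[E_\sigma\cap F_{\sigma'}]-Q[E_\sigma]Q[F_{\sigma'}]
&\ge\tfrac12E_Q\big[(\phi(Z_v)-\phi(Z_v'))(\psi(Z_v)-\psi(Z_v'))\big]\\
&\ge Q[Z_v=0]\,Q[Z_v>0]\,\eta^{12}/4\\
&\ge\varepsilon\eta^{13}/8.
\end{aligned}
$$

Finally, $\Delta$ is at least $\pi^2$ times the left side. ■

*Tests from Measurements.* Given a batch of probes, replace each conditional law by its empirical version to obtain $\hat\tau,\hat\lambda,\hat\Delta,\hat\Lambda$. The last is computed to within $\eta^7/4$, as described in the Appendix. Set $\zeta=\varepsilon\eta^{17}/80$.

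Given a pool $\mathcal P$ of witnesses, the join $a\vee b$ *passes* if

$$\hat\tau\ge\eta^4-2\zeta,\qquad \hat\lambda\le4\zeta,\qquad \hat\Delta\le4\zeta,\qquad \hat\Lambda\le\eta^7/2. \tag{4}$$

These inequalities must hold for both orders of $(a,b)$ and all $x,y\in\mathcal P$ disjoint from $a\vee b$. A test fails if its conditioning event does not occur in the batch. The tests are invariant under a common translation of $a$ and $b$. A candidate is *admissible* if every join in it passes.

Call the estimates *accurate* if

$$|\hat\tau-\tau|\le2\zeta,\qquad |\hat\lambda-\lambda|\le4\zeta,\qquad |\hat\Delta-\Delta|\le4\zeta,\qquad |\hat\Lambda-\Lambda|<\eta^7/2 .$$

Accuracy has two consequences.

**(A)** Every faithful join passes, by Lemma 2.

**(B)** A join that passes has $\tau\ge\eta^4/2$. For all eligible witnesses it also has $\Lambda<\eta^7$ and $\lambda,\Delta\le8\zeta<\varepsilon\eta^{17}/8$. The situations of Lemmas 3 and 4 are therefore excluded.

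## IV. A JOINT LOSS-DELAY ALGORITHM

A wrong join may pass, because a large subtree attached between its parts can be invisible until that subtree has been assembled. The same obstacle arises in [4]. We make no attempt to detect such errors at once. We ensure only that the pool contains a faithful candidate for each subtree, and that it stays small.

*The Pooled Minimum Algorithm.* The algorithm PM is shown in Figure 1. It divides the $n$ probes into $\lceil\log_2N\rceil$ batches of size $m=\lfloor n/\lceil\log_2N\rceil\rfloor$.

> 1. *Input:* the reports, $\eta$ and $\varepsilon$. Let $\mathcal P$ be the singletons of $R\cup\{*\}$.
> 2. **for** $s=2,\dots,N$, testing with batch $\lceil\log_2s\rceil$ and witnesses $\mathcal P$, **do**
> 3. &emsp;$\mathcal A:=$ the admissible members of $\mathcal P$ other than $*$;
> 4. &emsp;form $\mathcal S$ by choosing, for each $r,r'\in R$ and $q<s$, one member of $\mathcal A$ of size $q$ that contains $r$ but not $r'$, if there is one;
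> 5. &emsp;**foreach** disjoint $a_1,a_2\in\mathcal S$ with $|a_2|\le|a_1|$, and each $t$ for which $a_1\vee(a_2+t)$ passes, **do**
> 6. &emsp;&emsp;$\mathcal B:=$ **select branches**$(a_1,a_2)$;
> 7. &emsp;&emsp;**foreach** $\mathcal B'\subseteq\mathcal B$ omitting at most one member, join the members of $\mathcal B'$ in turn, as second parts, to $a_1\vee(a_2+t)$, and record the result if its size is $s$;
> 8. &emsp;**enddo**; add the recorded candidates to $\mathcal P$;
> 9. **enddo**
> 10. using the last batch, choose an admissible $u\in\mathcal P$ of size $N$ (fail if there is none);
> 11. *Output:* the tree and constants obtained from $u$ by pruning and calibration.
>
> **procedure select branches**$(a_1,a_2)$
>
> 12. $\mathcal F:=$ the sets $S(b)$ such that $b\in\mathcal A$ is disjoint from $a_1$ and $a_2$, $|b|\le|a_1|$, and $a_1\vee(b+t)$ passes for some $t$;
> 13. retain the inclusion-minimal members of $\mathcal F$ that meet no other minimal member;
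> 14. **return** one such translate $b+t$ for each retained set.

Fig. 1. The Pooled Minimum Algorithm (PM).

Line 4 keeps the pool small. We will show that once a subtree and one of its siblings have been assembled, two receivers and a size suffice to pick the subtree out. Lines 6 and 7 collect the remaining children of a branch point of arbitrary degree. They will be seen to collect at most one impostor.

*Pruning and Calibration.* Consider a subcandidate $w$ of $u$, other than $u$ or a singleton. Let $a$ be a part of $w$, and let $b$ be the candidate to which $w$ is joined in $u$. Keep $S(w)$ if and only if $a\vee b$ fails on the last batch. The output tree is defined by the kept sets, the singletons and $R$.

If $u$ attaches the translation $t_r$ to receiver $r$, output $\hat c_r=\min M_u-t_r$, where the minimum is over all $n$ probes.

*Theorem 1:* There is an absolute constant $C$ with the following property. For every network in $\mathcal N(\eta,\varepsilon,\rho)$ and every $0<\delta<1$, if

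$$n\ \ge\ \frac{C}{\rho\,\varepsilon^2\,\eta^{34}}\,\log N\,\log\frac{N}{\eta\delta}, \tag{5}$$

then PM outputs $\mathcal T$ and $(c_r)_{r\in R}$ exactly, with probability at least $1-\delta$. It uses a number of arithmetic operations and comparisons polynomial in $N$ and $n$.

The proof is in the Appendix. We have not optimized the exponent of $\eta$.

## V. ANALYSIS OF CLASSIFIER PERFORMANCE

Say that $n$ probes *separate* two networks with different topologies if some estimator is correct with probability at least $3/4$ on each. The estimator may know both networks. If the laws of one probe are at total variation distance at most $\gamma$, then separation requires

$$n\ge1/(2\gamma). \tag{6}$$

In each pair of networks below the constants $c_r$ agree, so the lower bounds hold even when these constants are known.

### A. Necessity of the Three Parameters

Call link $k$ *movable* if $f(k)$ is an end of an interior link other than $k$. Every link not incident to node $1$ is movable.

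*Theorem 2:* Consider any network in $\mathcal N(\eta,\varepsilon,\rho)$.

(i) If $k$ is interior, contracting link $k$ gives a network in the same class. Separating the two requires $n\ge1/(2(1-\alpha_u(k)))$.

(ii) If $k$ is a receiver whose link is movable, then separation from some network in $\mathcal N(\eta^2,\varepsilon,\eta\rho)$ requires $n\ge\eta/(4A_l(k))$.

(iii) Suppose the network is lossless and $k$ is movable. The laws of the positive delays can be chosen, leaving every $\alpha_u$ unchanged, so that separation from some network in $\mathcal N(\eta^2,\varepsilon,1)$ requires $n\ge1/(4\beta(k))$.

*Proof.* (i) Contraction amounts to setting $Z_k=0$. This decreases no $\beta$ or $A_l$, and it alters a probe with probability at most $1-\alpha_u(k)$. Apply (6).

For (ii) and (iii), let $i\ne k$ be an interior link with $f(k)$ as one end. Detach link $k$, together with its subtree, and attach it to the other end of $i$. If $f(k)$ is left with one child, merge its two links by adding their delays. This changes the topology, but leaves the reports outside $R(k)$ unchanged.

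We check the parameters of the new network, first before any merging. On $\{Z_i=0\}$, each link $j\ne i$ begins an idle path to a receiver in one network exactly when it does in the other. Its new value of $\beta$ is therefore at least $\alpha_u(i)\beta(j)\ge\eta^2$. The lower end of $i$ keeps one of its original branches, so the same bound holds for $i$. A merged link has the value of $\beta$ of its upper constituent. If it is interior, so were its constituents, and its utilization is at least $\varepsilon$. Each $A_l(r)$ changes by a factor between $\eta$ and $1/\eta$.

(ii) Use the same link variables in both networks. The reports agree unless $k$ receives the probe in at least one of them. This has probability at most $2A_l(k)/\eta$.

(iii) Let the positive delays be uniform on $(0,\theta)$ for links $j\preceq k$, and equal to $1$ elsewhere. Condition on the variables of the other links, and on which links $j\preceq k$ are idle. The delays $y,y'$ at the two attachment points are then fixed numbers in $[0,N]$.

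Except with probability $\beta(k)$, every path through $k$ to a receiver contains a busy link $j\preceq k$. The first such links form a cut of at most $N$ links. The reports depend on the attachment point only through the sums $y+Z_j$, or $y'+Z_j$, for $j$ in this cut. The two laws of these sums are at distance at most $N^2/\theta$. Hence $\gamma=\beta(k)+N^2/\theta$ is valid in (6), and this is at most $2\beta(k)$ for large $\theta$. ■

In particular, take a lossless network whose smallest $\beta(k)$ occurs at a movable link, and give $\eta$ and $\varepsilon$ their best values. For worst-case delay laws, at least a constant times $\max(1/\eta,1/\varepsilon)$ probes are needed to distinguish it from comparable networks. For fixed $\delta$, the bound (5) is at most a fixed power of this quantity, times $\log^2N$.

### B. The Utilization Threshold

Fix an integer $d\ge2$, a number $p\in(0,1)$, and $0<\varepsilon\le1-p$. Consider all lossless networks with $N$ receivers in which every branch point has at least $d$ children and every utilization lies in $[\varepsilon,1-p]$. Let $n^*(N)$ be the least number of probes with which a single estimator finds the topology of each of them with probability at least $3/4$.

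*Theorem 3:* With constants depending only on $d,p,\varepsilon$:

(i) if $p>1/d$, then $n^*(N)=O(\log^2N)$;

(ii) if $p=1/d$, then $n^*(N)=O(\log^{36}N)$;

(iii) if $p<1/d$, then $n^*(N)\le N^{O(1)}$, and $n^*(N)=\Omega\big(N^{\log_d(1/(pd))}\big)$ along the powers of $d$.

The upper bounds are attained by PM.

*Proof.* Let $k_1,\dots,k_d$ be children of $k$, and put $\Sigma=\sum_i\beta(k_i)$. Then

$$\beta(k)\ge p\Big(1-\prod_i(1-\beta(k_i))\Big)\ge\frac{p\,\Sigma}{1+\Sigma}.$$

The inequality between harmonic and arithmetic means gives

$$\frac1{\beta(k)}\le\frac1p+\frac1{pd}\cdot\frac1d\sum_{i=1}^d\frac1{\beta(k_i)}.$$

At a leaf, $1/\beta(k)\le1/p$. If $p>1/d$, induction gives $\beta(k)\ge p-1/d$. If $p=1/d$, induction and the concavity of the logarithm give $1/\beta(k)\le d(1+\log_d|R(k)|)$. For any $p$, repeatedly following the child with fewest receivers gives $\beta(k)\ge p^{1+\log_dN}$. Theorem 1 now yields the three upper bounds.

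For the lower bound, take the complete $d$-ary tree with $N=d^h$, $h\ge2$, and $\alpha_u\equiv p$. Choose grandchildren $k,k'$ of node $1$ with different parents. Counting idle paths shows that $\beta(k)=\beta(k')\le d^{h-2}p^{h-1}$. Exchanging the two subtrees gives a different topology in the same class.

Let the positive delays be uniform on $(0,\theta)$ for links $j\preceq k$ and $j\preceq k'$, and equal to $1$ elsewhere. The cut argument of Theorem 2(iii), applied to both subtrees, bounds the total variation distance by $2\beta(k)+2N^2/\theta$. Take $\theta$ large and apply (6). ■

The case $d=2$ includes every logical tree, and its threshold is utilization $1/2$. Above the threshold, efficient inference requires assumptions on the delays themselves, such as those of [1].

### C. Comparison with Loss and Utilization Classifiers

*Theorem 4:* Suppose an estimator sees only the indicators $\mathbf 1\{Y_r<\infty\}$ and $\mathbf 1\{Y_r=0\}$, $r\in R$. To separate any network from its contraction at an interior link $k$, it needs

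$$n\ge\frac1{2\big(1-\alpha_l(k)+A_u(f(k))\big)}.$$

*Proof.* If $Z_k<\infty$ and $Y_{f(k)}>0$, then setting $Z_k=0$ changes no indicator. Apply (6). ■

This covers the classifiers of [5], even when they are given the propagation delays. For example, consider a lossless binary tree with $N\ge3$ and utilization $1-p\in(0,1/2)$ on every link. Some interior link has $A_u(f(k))\le p^{\log_2N-1}$, so indicator methods need polynomially many probes, whatever the shape of the tree. If the branch points form a path, they need at least $p^{-(N-2)}/2$. PM needs $O(\log^2N)$ for all these trees and their contractions, for every choice of delay laws and constants.

## VI. CONCLUSIONS

With independent links and exact measurements, topology inference does not require probes that cross the network without queueing, or a model for the delay of a busy link. It suffices that each link begins an idle path to some receiver with reasonable probability, that interior links sometimes lose or delay a probe, and that every receiver gets enough probes. For lossless networks and worst-case delay laws, the idle-path condition is also necessary at every movable link, and it produces a sharp threshold in utilization.

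Our bounds agree only up to powers and logarithmic factors. We have not determined the best exponent of $\eta$, or whether one logarithm in (5) can be removed. The constants and running time of PM are far from practical. Its extension to noisy clocks and dependent links remains open.

## APPENDIX

The proof of Theorem 1 rests on three lemmas. The first two are deterministic and assume that all estimates are accurate. We write $[k]$ for a faithful member of $\mathcal P$ with receiver set $R(k)$.

*Lemma 5:* Let $j,j'$ be siblings. Suppose $\mathcal P$ contains some $[k]$ for every $k\preceq j$ and every $k\preceq j'$. Let $u$ be an admissible candidate that meets $\Omega=R(j)\cup R(j')$. Suppose no proper subcandidate of $u$ contains $R(j)$ or $R(j')$. Then $u$ is faithful, and it is contained in $R(j)$ or in $R(j')$.

*Proof.* We use induction on $|u|$, the case of a singleton being trivial. By induction, each part of $u$ either misses $\Omega$ or is *inner*, meaning faithful and strictly contained in $R(j)$ or $R(j')$.

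Name the parts $a,b$ so that $a$ is inner, with base $v$. If both are inner, choose the names so that the base of $b$ is not strictly below $v$. By symmetry assume $v\preceq j$. Let $v'$ be a sibling of $v$, with $v'=j'$ if $v=j$.

Suppose first that $b$ is inner with base $v$. By (B) and Lemma 3 with $x=[v']$, the two offsets agree. So $u$ is faithful and lies in $R(v)\subseteq R(j)$, as required.

We show that no other case can occur. In any other case $b$ misses $R(v)$. This is clear if $b$ misses $\Omega$. If instead $b$ is inner, its base is not at or below $v$. It then either contains $R(v)$ or misses it, and it cannot contain it because it is disjoint from $a$.

It follows that $v\ne1$, so link $v$ is interior. By (B) and (N1), $b$ is near $v$. Let $x=[k]$ for a child $k$ of $v$ whose branch is not in $a$. Choose $y$ as follows.

- If $b$ misses $R(v')$, take $y=[v']$. In the remaining cases $b$ meets $\Omega$, so it is inner and $S(b)$ is a bundle.
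- If $S(b)\subsetneq R(v')$, take $y=[k']$ for a child $k'$ of $v'$ whose branch misses $b$.
- If $S(b)\supseteq R(v')$, then $v'\ne j'$, so $w=f(v)\preceq j$. The base of $b$ is $w$, since $b$ misses $R(v)$. Take $y=[w']$ for a sibling $w'$ of $w$, with $w'=j'$ if $w=j$.

In each case $y$ is disjoint from $R(v)\cup S(b)$, and its base is within two links of $v$. Thus $x,y$ are eligible witnesses, and $y$ is near $v$ by (N2). Lemma 4 now contradicts (B). ■

*Lemma 6:* After step $s$, the pool contains some $[v]$ for every $v\ne0$ with $|R(v)|\le s$.

*Proof.* The singletons are present from the start. Let $|R(v)|=s\ge2$, and assume the claim for smaller sizes. List the children of $v$ as $k_1,\dots,k_d$ in nonincreasing order of size, and put $R_i=R(k_i)$. By induction and (A), $\mathcal A$ contains some $[k]$ for every $k\prec v$.

*The first two branches.* In line 4, take $r\in R_1$, $r'\in R_2$ and $q=|R_1|$. Some candidate is chosen, since $[k_1]$ qualifies. Its proper subcandidates are too small to contain $R_1$, and they omit $r'$. By Lemma 5 it is faithful, with receiver set $R_1$. Call it $a_1$. In the same way, $\mathcal S$ contains a faithful $a_2$ with receiver set $R_2$. For $t=e_{a_1}-e_{a_2}$, the join $a_1\vee(a_2+t)$ is faithful and so passes.

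*The other branches.* Consider the call of *select branches* on this pair. By (A), $R_i\in\mathcal F$ for each $i\ge3$.

Suppose that some $S(b)\in\mathcal F$ meets $R_i$ without containing it. Apply Lemma 5 to the corresponding admissible candidate $a_1\vee(b+t)$, with the siblings $k_i,k_2$. It places this candidate inside $R_i$ or $R_2$, which is impossible because it contains $R_1$.

So every member of $\mathcal F$ that meets $R_i$ contains it. Hence $R_i$ is minimal, meets no other minimal member, and is retained. The translate returned for $R_i$ is faithful, by Lemma 5 with the same siblings. Its offset is $e_{a_1}$, by (B) and Lemma 3 with $x=a_2$.

*At most one impostor.* Every other minimal member of $\mathcal F$ misses $R(v)$. Suppose two of them, $S(b)$ and $S(b')$, are disjoint. Then link $v$ is interior. By (B) and (N1), both $b$ and $b'$ are near $v$. Choose $t$ so that $a_1\vee(b+t)$ passes. The candidates $a_2$ and $b'$ are eligible witnesses for this join, so Lemma 4 contradicts (B).

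These other minimal members therefore meet pairwise, and line 13 retains at most one of them. One choice of $\mathcal B'$ in line 7 consists exactly of the translates returned for $R_3,\dots,R_d$. All the resulting joins are faithful, and the last has receiver set $R(v)$. ■

*Lemma 7:* Under (5), with probability at least $1-\delta/2$, all estimates used by PM are accurate, simultaneously for all translations. Moreover, PM always runs in polynomial time.

*Proof.* *Size of the pool.* We have $|\mathcal S|\le N^3$. A shift $t$ can pass only if it is an atom of $\hat D_{a_1a_2}$ of mass at least $\eta^4/2$, and there are at most $2\eta^{-4}$ such atoms. Line 7 makes at most $N$ choices. So, whatever the data,

$$|\mathcal P|\le K:=2N^8\eta^{-4}.$$

*Independence.* In a candidate recorded at step $s$, each newly joined second part is a translate of a pool member. That member is disjoint from $a_1$ and no larger than $a_1$, so its size is at most $s/2$.

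By induction, every reading evaluated on batch $\ell$ is therefore a translate of $M_b$ for some pool member $b$ with $|b|\le2^{\ell-1}$. This includes the readings used in line 10 and in pruning. These members are determined by the earlier batches. Condition on those batches, so that the list of at most $K$ minima is fixed.

*Concentration.* Fix four entries of the list, in the roles of $W_a,W_b,W_x,W_y$. Since $P[W_a<\infty]\ge\rho$, Chernoff's bound shows that at least $\rho m/2$ probes in the batch have $W_a<\infty$, except with probability $e^{-\rho m/8}$. On these probes consider

$$\xi=(W_a-W_b,\ W_x-W_y)\in[-\infty,\infty]^2,$$

where the second coordinate is set to $+\infty$ if $W_x=\infty$.

Kiefer's inequality [9] provides an absolute constant $C_0$ with the following property. For $m'$ independent samples from any bivariate law, the empirical distribution function is uniformly within $\zeta$ of the true one, except with probability $C_0e^{-m'\zeta^2}$. It applies to $\xi$ after an increasing change of coordinates. Translating the readings does not alter this uniform error.

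A union bound over quadruples and batches bounds the failure probability by

$$\lceil\log_2N\rceil\,K^4(1+C_0)\,e^{-\rho m\zeta^2/2}.$$

This is at most $\delta/2$ when the constant in (5) is large enough.

Outside the failure event, every probability in $\lambda$ and $\Delta$ has error at most $\zeta$. These two statistics then have error at most $4\zeta$. Every atom of each $D_{ab}$ has error at most $2\zeta$, which settles $\tau$.

The absolute errors of the atoms sum to at most $2$, so $\|\hat D_{ab}-D_{ab}\|^2\le4\zeta$. Convolution with a subprobability measure does not increase $\|\cdot\|$. The empirical infimum defining $\hat\Lambda$ is thus within $4\sqrt\zeta<\eta^7/4$ of $\Lambda$. Adding the computational error leaves a total below $\eta^7/2$.

*Computation.* The statistics $\hat\tau,\hat\lambda,\hat\Delta$ and the possible shifts are found by enumerating observed differences.

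For $\hat\Lambda$, only the atoms of $g,g'$ matter. The infimum is therefore the distance in $\ell^2(\mathbb R)$ from the origin to the convex hull of the vectors $\hat D_{ax}*g-\hat D_{bx}*g'$, where each of $g,g'$ has the form

$$\eta^2\delta_0\qquad\text{or}\qquad\eta^2\delta_0+(1-\eta^2)\delta_z,\quad z\ge0.$$

These vectors have norm at most $2$. After $i$ iterations, the Frank–Wolfe method finds the least squared norm on such a hull to within $O(1/i)$ [8]. Hence $O(\eta^{-14})$ iterations suffice.

Each iteration minimizes the inner product of a generating vector with the current iterate, which has finite support. Only those $z$ that are differences between a support point of the iterate and one of $\hat D_{ax}$ or $\hat D_{bx}$ need be examined. There are polynomially many of them. Since the pool also has polynomial size, the claim follows. ■

*Proof of Theorem 1.* Work on the event of Lemma 7. By Lemma 6 and (A), the pool contains an admissible candidate of size $N$. By Lemma 5 with the siblings $1$ and $*$, whichever candidate $u$ is chosen in line 10 is faithful.

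We first show that every $R(k)$, for $k$ a branch point, is the receiver set of a subcandidate of $u$. Take the smallest subcandidate containing $R(k)$, and let $v$ be the common base of its parts. Then $k\preceq v$. If $k\prec v$, the set $R(k)$ would lie in a single branch of $v$, and hence in a single part. So $k=v$, and the subcandidate has receiver set $R(k)$.

Now let $w,a,b$ be as in the pruning rule, and let $v$ be the base of $a$. There are two cases.

- If $S(w)\ne R(v)$, then $S(w)$ consists of at least two, but not all, branches of $v$. It is therefore not of the form $R(k)$. Both $w$ and $b$ have base $v$, so $a\vee b$ is faithful and passes. Thus $S(w)$ is discarded.
- If $S(w)=R(v)$, then $b$ has base $f(v)$, and $a\vee b$ is not faithful. By Lemma 5 with the siblings $1$ and $*$, it is not admissible. Its parts are admissible, so the join itself fails. Thus $S(w)$ is kept.

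The output tree is therefore $\mathcal T$.

Finally, faithfulness gives $c_r+t_r=e_u$ for every $r$, and $M_u=e_u+\min_{r\in R}Y_r$. For each probe, $\min_{r\in R}Y_r=0$ with probability $\beta(1)\ge\eta$. Except with probability $(1-\eta)^n\le\delta/2$, the least observed value of $M_u$ is $e_u$, and then $\hat c_r=c_r$ for all $r$. ■
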